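\documentclass[abstract=true,10pt]{scrartcl}
\usepackage[left=2cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newcommand{\C}{\mathcal{C}}
\newcommand{\CSL}{\mathcal{C}^{LSL}}
\newcommand{\DSL}{\mathcal{D}^{LSL}}
\newcommand{\CR}{\mathcal{C}^{RSM}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[Theorem]{Example}
\newtheorem{remark}[Theorem]{Remark}

\title{On the largest star-closed family of PQD copulas containing all lower semilinear copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
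\noindent Maislinger and Trutschnig showed that the family $\CSL$ of bivariate lower semilinear (LSL) copulas is closed under the star product and that the iterates of each LSL copula converge uniformly to an idempotent copula. We extend both results to ratio supermodular (RSM) copulas, by which we mean copulas $C$ such that $C(x,y)/(xy)$ is $2$-increasing. All TP2 copulas are RSM. We prove that the RSM copulas form the largest family of positively quadrant dependent (PQD) copulas that contains $\CSL$ and is closed under the star product. The iterates of every RSM copula converge in total variation. The limit is an ordinal sum of independence copulas which can be read off the diagonal, and the error is bounded by a null sequence depending only on the diagonal. Moreover, every infinite star product of RSM copulas converges uniformly.\\
In contrast, the iterates of a symmetric left tail decreasing copula may diverge. For LSL copulas we also express the iterates in closed form and determine their total variation distance to the limit up to a factor of $2$.
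\end{abstract}

\noindent{\small\textbf{\textit{Keywords }} Copula, Lower semilinear copula, Markov product, Positive dependence, Hardy operator, Total variation}

\section{Introduction}

The star product (or Markov product) $A*B$ of two bivariate copulas, introduced by Darsow, Nguyen and Olsen \cite{DNO}, describes two consecutive steps of a Markov chain. Few nonparametric families of copulas are known to be closed under this operation (see \cite{DFT,MT}). Neither the Archimedean nor the Extreme Value copulas are. The iterates $C^{*n}=C*\cdots*C$ always converge in the Ces\`aro sense \cite{Tr}, but in general not in the ordinary sense.

One family behaving well in both respects consists of the lower semilinear (LSL) copulas of Durante et al.\ \cite{DKMS}. These are the copulas
\begin{equation}\label{eq:lsl}
S_\delta(x,y)=\min\{x,y\}\,\frac{\delta(\max\{x,y\})}{\max\{x,y\}},\qquad \delta\in\DSL,
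\end{equation}
where $\DSL$ is the set of copula diagonals $\delta$ for which $\delta(t)/t$ is non-decreasing and $\delta(t)/t^2$ is non-increasing. Maislinger and Trutschnig \cite[Theorems 4.1, 4.5 and 4.7]{MT} proved that this family $\CSL$ is closed under the star product, that $(S_\delta^{*n})_{n\in\mathbb N}$ converges uniformly to an idempotent LSL copula, and that the idempotent LSL copulas form a one-parameter family. (Their conjecture on Kendall's $\tau$ and Spearman's $\rho$ has since been proved in \cite{FLS} and plays no role here.)

The closest related result is due to Siburg and Strothmann \cite{SS}. They showed that stochastically increasing (SI) copulas are closed under the star product and that their iterates converge to ordinal sums of the independence copula $\Pi$. LSL copulas need not be SI, so neither result contains the other. Both convergence proofs rest on the fact that the iterates decrease pointwise. Convergence to $\Pi$ in total variation is known when the absolutely continuous part of the copula has an almost everywhere positive density \cite{LP}, a condition many LSL copulas violate. The behaviour of totally positive conditional distributions under Markov products is studied in \cite{FW}.

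In this paper we determine how far the closure theorem of \cite{MT} can be extended among positively quadrant dependent (PQD) copulas, and we prove a stronger convergence theorem on the whole extension. Call a copula $C$ \emph{ratio supermodular} (RSM) if
$$
R_C(x,y):=\frac{C(x,y)}{xy}
$$
is $2$-increasing on $(0,1]^2$, and write $\CR$ for the family of these copulas. The function $R_C$ is Sibuya's dependence function \cite{Si}. In terms of total positivity of order two (TP2) and left tail decreasingness (LTD) we have
$$
\text{LSL}\ \Longrightarrow\ \text{TP2}\ \Longrightarrow\ \text{RSM}\ \Longrightarrow\ \text{LTD}\ \Longrightarrow\ \text{PQD}.
$$
In particular, $\CR$ contains all Extreme Value copulas, all LTD Archimedean copulas and all Gauss copulas with non-negative correlation.

Our first result (Theorem \ref{thm:max}) says that $\CR$ is closed under the star product and contains every other star-closed family of PQD copulas that includes $\CSL$. The main result (Theorem \ref{thm:tv}) is that
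$$
\lim_{n\to\infty}d_{TV}(C^{*n},E_\delta)=0
$$
for every $C\in\CR$ with diagonal $\delta$. Here $d_{TV}$ is the total variation distance, and $E_\delta$ is the ordinal sum of copies of $\Pi$ over the components of $\{t:\delta(t)<t\}$. The convergence is uniform over all RSM copulas with diagonal $\delta$, and the $n$ factors may even be different such copulas. Without any condition on the diagonals, we show that $C_1*\cdots*C_n$ converges uniformly for every sequence in $\CR$ (Theorem \ref{thm:inf}). Iterates of RSM copulas need not decrease, so the approach of \cite{MT,SS} is not available. We use instead that the Markov operator of an RSM copula preserves two different orders on $L^2$, the usual one and one induced by Hardy's averaging operator.

Section 2 fixes the notation. Section 3 characterizes RSM copulas by means of the Hardy operator and provides examples. Section 4 contains the three theorems just described and shows that LTD is not sufficient for convergence. Section 5 returns to LSL copulas and determines the speed of convergence of their iterates.

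\section{Notation and preliminaries}

We write $\lambda$ and $\lambda_2$ for Lebesgue measure on $[0,1]$ and $[0,1]^2$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and the norm of $L^2=L^2([0,1],\lambda)$. We set $e_x:=\one_{[0,x]}$ and let $\F$ be the set of Borel functions $f:[0,1]\to[0,1]$. An operator on $L^2$ is called positive if it maps non-negative functions to non-negative functions. For a random variable $Z$ and an event $G$ we abbreviate $\E[Z\one_G]$ by $\E[Z;G]$.

The family of bivariate copulas is $\C$, and $M$ is the minimum copula. A copula $C$ has transpose $C^t$, doubly stochastic measure $\mu_C$ and Markov kernel $K_C$. For each $y$ we have $K_C(x,[0,y])=\partial_1C(x,y)$ for almost every $x$. The space $\C$ is compact in the uniform metric $d_\infty$; see \cite{DS} for these facts. With $\|\nu\|:=|\nu|([0,1])$ for a signed measure $\nu$, the total variation distance satisfies
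\begin{equation}\label{eq:tv}
d_\infty(A,B)\le d_{TV}(A,B):=\sup_{G\text{ Borel}}|\mu_A(G)-\mu_B(G)|\le\frac12\int_0^1\|K_A(x,\cdot)-K_B(x,\cdot)\|\,dx .
\end{equation}

The star product is $(A*B)(x,y)=\int_0^1\partial_2A(x,s)\,\partial_1B(s,y)\,ds$. Its Markov kernel is the composition of $K_A$ and $K_B$. The Markov operator $T_Cf(x):=\int f(y)K_C(x,dy)$ is a positive contraction of $L^2$ which preserves constants and integrals, and (see \cite{DS,ODN})
$$
C(x,y)=\langle e_x,T_Ce_y\rangle,\qquad T_{C^t}=T_C^*,\qquad T_{A*B}=T_AT_B .
$$

A copula $C$ is PQD if $C\ge\Pi$. It is LTD if $x\mapsto C(x,y)/x$ is non-increasing for every $y$; equivalently, for every $y$ we have $x\,\partial_1C(x,y)\le C(x,y)$ for almost every $x$. It is SI if $x\mapsto C(x,y)$ is concave for every $y$. It is TP2 if $C(x_1,y_1)C(x_2,y_2)\ge C(x_1,y_2)C(x_2,y_1)$ whenever $x_1\le x_2$ and $y_1\le y_2$.

Let $C$ have diagonal $\delta(t)=C(t,t)$ and let $(X,Y)\sim C$. The function
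\begin{equation}\label{eq:theta}
\theta(t):=t-\delta(t)=\Prob(Y\le t<X)=\Prob(X\le t<Y)
\end{equation}
is $1$-Lipschitz and vanishes at $0$ and $1$. We call the components of the open set $\{\theta>0\}$ the \emph{blocks} of $\delta$. If $\theta(t)=0$, then $X$ and $Y$ almost surely lie on the same side of $t$. Applying this to a countable dense subset of $\{\theta=0\}$ which contains the endpoints of all blocks gives
\begin{equation}\label{eq:blocks}
K_C(x,I)=1\ \text{ for a.e. $x$ in a block $I$},\qquad K_C(x,\{x\})=1\ \text{ for a.e. $x$ outside the blocks}.
\end{equation}
For fixed blocks, property \eqref{eq:blocks} is inherited by star products. It also holds for the ordinal sum
$$
E_\delta(x,y):=\begin{cases}a+\frac{(x-a)(y-a)}{b-a}&\text{if $x$ and $y$ lie in the same block $(a,b)$},\\ \min\{x,y\}&\text{otherwise},\end{cases}
$$
whose kernel on a block $I$ is the uniform distribution $\pi_I$ on $I$. An \emph{ordinal sum of $\Pi$} is a copula of this form for an arbitrary, possibly empty, family of disjoint open intervals. Its Markov operator is a conditional expectation, so it is idempotent.

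Finally, by \cite{DKMS} a diagonal $\delta$ belongs to $\DSL$ if and only if
\begin{equation}\label{eq:dsl}
\delta(t)\le t\,\delta'(t)\le2\delta(t)\quad\text{for almost every }t .
\end{equation}

\section{Hardy transforms of copulas and examples of RSM copulas}

For $f\in L^2$ and $x,t\in(0,1]$ put
$$
Vf(t):=\frac1t\int_0^tf(s)\,ds-f(t),\qquad q_x(t):=\frac1t\,\one_{(x,1]}(t).
$$
The following lemma is classical, both in operator theory \cite{BHS} and in survival analysis \cite{EJ}. We include its short proof.

\begin{Lemma}\label{lem:hardy}
$V$ is a bounded operator on $L^2$ with $Ve_x=xq_x$, $V^*V=\Id-T_\Pi$ and $VV^*=\Id$. Its adjoint is $V^*h(x)=\int_x^1h(t)t^{-1}dt-h(x)$.
\end{Lemma}

\begin{proof}
The identity $Ve_x=xq_x$ is immediate and gives $\langle Ve_x,Ve_y\rangle=\min\{x,y\}-xy$. Hence $\|Vf\|_2^2=\|f\|_2^2-(\int f\,d\lambda)^2$ for step functions. Convergence in $L^2$ implies convergence of the averages over $[0,t]$, so this identity extends to all $f\in L^2$. Thus $V$ is a partial isometry with $V^*V=\Id-T_\Pi$. Its range is closed and contains the functions $q_{x_1}-q_{x_2}=t^{-1}\one_{(x_1,x_2]}$, whose span is dense. Therefore $VV^*=\Id$. The formula for $V^*$ follows from Fubini's theorem.
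\end{proof}

\begin{Definition}
The Hardy transform of $C\in\C$ is the operator $H_C:=VT_CV^*$.
\end{Definition}

Up to reversing both axes, formula \eqref{eq:ratio} below is an operator form of the relation between a bivariate survival function and the covariance of its counting process martingales used by Prentice and Cai \cite{PC}.

\begin{Lemma}\label{lem:transform}
For $A,B,C\in\C$ we have $H_{A*B}=H_AH_B$ and
\begin{equation}\label{eq:ratio}
R_C(x,y)=1+\langle q_x,H_Cq_y\rangle,\qquad x,y\in(0,1].
\end{equation}
The copula $C$ is RSM if and only if $H_C$ is positive.
\end{Lemma}

\begin{proof}
Since $T_AT_\Pi T_B=T_\Pi$ and $VT_\Pi=0$, we get $H_AH_B=VT_A(\Id-T_\Pi)T_BV^*=H_{A*B}$. Next,
$$
xy\,\langle q_x,H_Cq_y\rangle=\langle V^*Ve_x,T_CV^*Ve_y\rangle=\langle e_x-x,T_C(e_y-y)\rangle=C(x,y)-xy,
$$
which is \eqref{eq:ratio}. Consequently the $R_C$-volume of $[x_1,x_2]\times[y_1,y_2]\subseteq(0,1]^2$ equals
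\begin{equation}\label{eq:volume}
\langle q_{x_1}-q_{x_2},H_C(q_{y_1}-q_{y_2})\rangle .
\end{equation}
Non-negative linear combinations of the functions $t^{-1}\one_{(x_1,x_2]}$ are dense in the cone of non-negative elements of $L^2$. So all volumes \eqref{eq:volume} are non-negative exactly when $H_C$ is positive.
\end{proof}

The Hardy transforms of LSL copulas are multiplication operators.

\begin{Lemma}\label{lem:lsl}
For $\delta\in\DSL$ set $m_\delta(t):=2\delta(t)/t-\delta'(t)$. Then $0\le m_\delta\le1$ almost everywhere, and $H_{S_\delta}h=m_\delta h$ for all $h\in L^2$. Conversely, if $m\in\F$ satisfies
\begin{equation}\label{eq:admissible}
m(x)\le x+x\int_x^1\frac{m(t)}{t^2}\,dt\quad\text{for almost every }x,
\end{equation}
then $\delta(x):=x^2\big(1+\int_x^1m(t)t^{-2}dt\big)$, $\delta(0):=0$, belongs to $\DSL$, and $m_\delta=m$ almost everywhere.
\end{Lemma}

\begin{proof}
By \eqref{eq:dsl} we have $0\le m_\delta(t)\le\delta(t)/t\le1$. The derivative of $\delta(t)/t^2$ is $-m_\delta(t)/t^2$. With $z=\max\{x,y\}$, equation \eqref{eq:lsl} therefore gives
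$$
R_{S_\delta}(x,y)=\frac{\delta(z)}{z^2}=1+\int_z^1\frac{m_\delta(t)}{t^2}\,dt=1+\langle q_x,m_\delta q_y\rangle .
$$
The $q_x$ span a dense subspace, so \eqref{eq:ratio} identifies $H_{S_\delta}$.

For the converse, $m\le1$ yields $\delta(x)\le x$, and clearly $\delta(1)=1$. Moreover $x\delta'(x)=2\delta(x)-xm(x)$, and \eqref{eq:admissible} says that $xm(x)\le\delta(x)$. Hence \eqref{eq:dsl} holds and $0\le\delta'\le2$. So $\delta$ is a diagonal in $\DSL$ with $m_\delta=m$.
\end{proof}

\begin{Lemma}\label{lem:basic}
The family $\CR$ is convex, compact and closed under transposition, and its elements are LTD and PQD. It contains all LSL copulas, all TP2 copulas and all ordinal sums of $\Pi$.
\end{Lemma}

\begin{proof}
The first three properties are clear from the definition. Note that $R_C(x,1)=R_C(1,y)=1$. If $C$ is RSM or TP2, then the defining inequality for rectangles with $y_2=1$ or $x_2=1$ shows that $R_C$ is non-increasing in each variable. So $C$ is LTD and $R_C\ge1$.

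LSL copulas are RSM by Lemmas \ref{lem:transform} and \ref{lem:lsl}. Now let $C$ be TP2, let $x_1\le x_2$ and $y_1\le y_2$, and put $r_{ij}:=R_C(x_i,y_j)$. Then $r_{11}r_{22}\ge r_{12}r_{21}$, so
$$
r_{22}\,(r_{11}-r_{12}-r_{21}+r_{22})\ge(r_{12}-r_{22})(r_{21}-r_{22})\ge0 .
$$

Finally let $C$ be an ordinal sum of $\Pi$. It suffices to show that $y\mapsto-x^2\partial_1R_C(x,y)$ is non-increasing for almost every $x$. For $x$ in one of the intervals $(a,b)$, this function equals $1$ for $y\le a$, equals $\frac{a(b-y)}{y(b-a)}$ for $a<y<b$, and equals $0$ for $y\ge b$. For the remaining $x$ it can be taken to be $\one_{(0,x)}(y)$. In both cases it is non-increasing.
\end{proof}

\begin{example}
Extreme Value copulas, LTD Archimedean copulas and Gauss copulas with non-negative correlation are TP2 (see \cite{FT}), hence RSM. LSL copulas are TP2 as well, because $\log R_{S_\delta}$ is a non-increasing function of $\max\{x,y\}$.

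Not every RSM copula is TP2. Let $C$ be the average of $M$ and the Marshall--Olkin copula $\min\{\sqrt x\,y,x\}$. It is RSM by convexity. On $\{x<y<\sqrt x\}$ we have $R_C(x,y)=\frac12(y^{-1}+x^{-1/2})$, so $\partial_1\partial_2\log C<0$ there.
\end{example}

\section{The star product of RSM copulas}

\subsection{Closure and maximality}

\begin{Theorem}\label{thm:max}
The family $\CR$ consists of PQD copulas, contains $\CSL$ and is closed under the star product. Every family of copulas with these three properties is contained in $\CR$. More precisely, a copula $C$ is RSM if and only if $S_1*C*S_2$ is PQD for all $S_1,S_2\in\CSL$.
\end{Theorem}

\begin{proof}
Products of positive operators are positive, so $\CR$ is closed under the star product by Lemma \ref{lem:transform}. Together with Lemma \ref{lem:basic} this proves the first sentence and the `only if' part of the last one.

Suppose that $S_1*C*S_2$ is PQD for all $S_1,S_2\in\CSL$, and fix $0<x_1<x_2\le1$ and $0<y_1<y_2\le1$. The functions $m_1:=x_1\one_{(x_1,x_2]}$ and $m_2:=y_1\one_{(y_1,y_2]}$ satisfy $m_i(t)\le t$, hence \eqref{eq:admissible}. Let $S_1,S_2$ be the LSL copulas given by Lemma \ref{lem:lsl}. Then
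$$
0\le R_{S_1*C*S_2}(x_1,y_1)-1=\langle m_1q_{x_1},H_C(m_2q_{y_1})\rangle=x_1y_1\,\langle q_{x_1}-q_{x_2},H_C(q_{y_1}-q_{y_2})\rangle .
$$
By \eqref{eq:volume}, $C$ is RSM. This proves the `if' part, which implies the second sentence.
\end{proof}

The convergence proof in \cite{MT} uses that the diagonals of the iterates of an LSL copula decrease. This fails in $\CR$.

\begin{example}
Let $\psi_1(x):=\max\{\frac12-x,0\}$, $\psi_2(x):=\min\{1-x,\frac12\}$ and
$$
C(x,y):=xy\,\big(1+\psi_1(x)\psi_2(y)+\psi_2(x)\psi_1(y)\big).
$$
Since $|(x\psi_1)'|\le\frac12$ and $|(x\psi_2)'|\le1$, this is a symmetric copula. It is RSM because $\psi_1$ and $\psi_2$ are non-increasing. For $t\in[\frac12,1)$ we have $C(t,t)=t^2$, but $T_Ce_t$ is not constant. Hence $(C*C)(t,t)=\|T_Ce_t\|_2^2>t^2=C(t,t)$.
\end{example}

\subsection{A crossing inequality}

Let $C\in\CR$ and $(X,Y)\sim C$, and let $Y'$ be a conditionally independent copy of $Y$ given $X$. The pair $(Y,Y')$ is exchangeable and has copula $C^t*C$. For $f\in\F$ define
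\begin{align*}
\Delta_C(f)&:=\|f\|_2^2-\|T_Cf\|_2^2=\E\big(f(Y)-T_Cf(X)\big)^2=\tfrac12\,\E\big(f(Y)-f(Y')\big)^2\in[0,1],\\
\Gamma_f(z)&:=\E\big[\,|f(z)-f(Y)|\,;\,Y\le z<Y'\big].
\end{align*}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:l1}
\tfrac12\,\E|f(Y)-f(Y')|\le\Delta_C(f)^{1/2}.
\end{equation}
Fix $z\in(0,1)$. Since $C$ is LTD, we have $K_C(x,[0,z])\le C(x,z)/x\le\delta(z)/z\le1-\theta(z)$ for almost every $x>z$. Thus $\Prob(Y'>z\mid X)\ge\theta(z)$ on $\{X>z\}$. Conditioning on $X$ yields
\begin{equation}\label{eq:ltd}
\E[\psi(Y);Y\le z<Y']\ \ge\ \theta(z)\,\E[\psi(Y);Y\le z<X]\qquad\text{for all }\psi\in\F .
\end{equation}

The next lemma is the key step. It says that if $f(Y)$ and $f(Y')$ are close, then $f$ is nearly constant on the whole interval between $Y$ and $Y'$. The proof starts from the Beurling--Deny inequality for Dirichlet forms \cite{BD}, applied in the order induced by $V$.

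\begin{Lemma}\label{lem:cross}
For all $C\in\CR$ and $f\in\F$ we have $\int_0^1\Gamma_f(z)\,dz\le3\,\Delta_C(f)^{1/6}$.
\end{Lemma}

\begin{proof}
First let $f=\one_A$ for a Borel set $A$, and put $\varepsilon:=\Delta_C(\one_A)=\Prob(Y\in A,Y'\notin A)$. We show that
\begin{equation}\label{eq:sets}
\int_0^1\Gamma_{\one_A}(z)\,dz\le3\,\varepsilon^{1/3}.
\end{equation}
Set $\alpha(t):=\lambda(A\cap[0,t])$ and $\beta(t):=t-\alpha(t)$. Then $V\one_A=h_1-h_2$, where
$$
h_1(t):=\frac{\alpha(t)}t\,\one_{A^c}(t),\qquad h_2(t):=\frac{\beta(t)}t\,\one_A(t).
$$
The functions $f_i:=V^*h_i\in L^2$ have integral $0$, and $f_1-f_2=\one_A-\lambda(A)$. By Lemma \ref{lem:hardy},
\begin{equation}\label{eq:f12}
f_1(x)=\int_x^1\frac{\alpha(t)}{t^2}\one_{A^c}(t)\,dt\ \text{ for }x\in A,\qquad
f_2(x)=\int_x^1\frac{\beta(t)}{t^2}\one_{A}(t)\,dt\ \text{ for }x\notin A .
\end{equation}
We have $\langle f_1,f_2\rangle=\langle h_1,h_2\rangle=0$. Since $V$ is isometric on functions with integral $0$ and $H_C$ is positive, we also have $\langle T_Cf_1,T_Cf_2\rangle=\langle H_Ch_1,H_Ch_2\rangle\ge0$. The increments $D_i:=f_i(Y)-f_i(Y')$ therefore satisfy
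$$
\E[D_1D_2]=2\langle f_1,f_2\rangle-2\langle T_Cf_1,T_Cf_2\rangle\le0 .
$$
If $\one_A(Y)=\one_A(Y')$, then $D_1=D_2$. Otherwise $|D_1-D_2|=1$, so $D_1D_2\ge-\frac14$, and this case has probability $2\varepsilon$. Let $G$ be the event $\{Y<Y',\ \one_A(Y)=\one_A(Y')\}$. Using exchangeability we conclude that
\begin{equation}\label{eq:D}
\E[D_1^2;G]\le\varepsilon/4 .
\end{equation}

Let $\Lambda$ be the Lebesgue measure of $\{z:Y\le z<Y',\ \one_A(z)\ne\one_A(Y)\}$. The left-hand side of \eqref{eq:sets} equals $\E\Lambda$. Put $\gamma:=\alpha(Y)$ if $Y\in A$ and $\gamma:=\beta(Y)$ otherwise. As $\alpha$ and $\beta$ are non-decreasing and $t\le1$, formula \eqref{eq:f12} shows that $D_1=D_2\ge\gamma\Lambda$ on $G$.

The map $\alpha$ pushes $\lambda|_A$ forward to Lebesgue measure on $[0,\lambda(A)]$, and the analogous statement holds for $\beta$ and $A^c$. So $\gamma$ has a density bounded by $2$. For $\eta>0$ it follows that $\Prob(\gamma\le\eta)\le2\eta$ and $\E[\gamma^{-2};\gamma>\eta]\le2/\eta$. The event $\{Y<Y'\}\setminus G$ has probability $\varepsilon$. By \eqref{eq:D} and the Cauchy--Schwarz inequality,
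$$
\E\Lambda\le\varepsilon+2\eta+\E\big[D_1/\gamma\,;\,G\cap\{\gamma>\eta\}\big]\le\varepsilon+2\eta+\Big(\frac{\varepsilon}{2\eta}\Big)^{1/2}.
$$
Choosing $\eta=\varepsilon^{1/3}/2$, or letting $\eta\to0$ if $\varepsilon=0$, proves \eqref{eq:sets}.

For general $f\in\F$ let $A_s:=\{f>s\}$. Then $\Gamma_f=\int_0^1\Gamma_{\one_{A_s}}ds$ and $\int_0^1\Delta_C(\one_{A_s})\,ds=\frac12\E|f(Y)-f(Y')|$. The assertion now follows from \eqref{eq:sets}, Jensen's inequality and \eqref{eq:l1}.
\end{proof}

\subsection{Iterates and idempotent copulas}

For a block $I$ of a diagonal $\delta$ and $L\in\mathbb N$ define
$$
\vartheta_I:=\max_{t\in I}\theta(t),\qquad
\rho_I(L):=\inf_J\Big\{\lambda(I\setminus J)+7\,\big(\min_{t\in J}\theta(t)\big)^{-4}L^{-1/6}\Big\},
$$
where $J$ ranges over the compact subintervals of $I$. Both quantities depend only on $\delta$, and $\rho_I(L)\to0$ as $L\to\infty$. The proof of the next lemma turns Lemma \ref{lem:cross} into a weak Poincar\'e inequality in the spirit of \cite{RW}.

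\begin{Lemma}\label{lem:mix}
Let $C_1,\dots,C_L\in\CR$ have diagonal $\delta$, and let $I$ be a block of $\delta$. Then for every $f\in\F$
$$
\int_I\Big|T_{C_1*\cdots*C_L}f-\int f\,d\pi_I\Big|\,d\lambda\le\rho_I(L)^{1/2}.
$$
\end{Lemma}

\begin{proof}
Fix a compact interval $J\subset I$. Put $s:=\min_J\theta$ and $v(f):=\min_{c\in\mathbb R}\int_I(f-c)^2d\lambda$. We claim that for every $C\in\CR$ with diagonal $\delta$ and every $f\in\F$,
\begin{equation}\label{eq:poincare}
v(f)\le\lambda(I\setminus J)+7s^{-4}\Delta_C(f)^{1/6}.
\end{equation}
Define $\sigma(z):=\Prob(Y\le z<Y')$ and $N(z):=\E[f(Y);Y\le z<Y']$. Then $|N-f\sigma|\le\Gamma_f$. The function $\sigma$ is $1$-Lipschitz by \eqref{eq:theta} applied to $C^t*C$, and $\sigma\ge\theta^2\ge s^2$ on $J$ by \eqref{eq:ltd}.

The variable $Z:=\max\{Y,Y'\}$ has density $1-\sigma'$. Hence the signed measure $F\mapsto\E[f(Z)-f(Y);Z\in F]$ has a density $\zeta$. By exchangeability and \eqref{eq:l1}, $\int|\zeta|\,d\lambda\le\Delta_C(f)^{1/2}$. From $N(z)=\int_0^zf\,d\lambda-\E[f(Y);Z\le z]$ we see that $N$ is absolutely continuous with $N'=f\sigma'+\zeta$. Almost everywhere on $J$ this gives
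$$
\Big|\Big(\frac N\sigma\Big)'\Big|=\frac{|\zeta\sigma+\sigma'(f\sigma-N)|}{\sigma^2}\le s^{-4}\big(|\zeta|+\Gamma_f\big),\qquad\Big|f-\frac N\sigma\Big|\le s^{-4}\,\Gamma_f .
$$
Let $c\in[0,1]$ be the value of $N/\sigma$ at some point of $J$. By Lemma \ref{lem:cross},
$$
\int_J|f-c|\,d\lambda\le s^{-4}\int_0^1\big(|\zeta|+2\Gamma_f\big)\,d\lambda\le7s^{-4}\Delta_C(f)^{1/6}.
$$
Since $|f-c|\le1$, the claim \eqref{eq:poincare} follows.

Now set $f_L:=f$ and $f_{j-1}:=T_{C_j}f_j$. The sum $\sum_{j=1}^L\Delta_{C_j}(f_j)$ telescopes and is at most $1$, so $\Delta_{C_j}(f_j)\le1/L$ for some $j$. By \eqref{eq:blocks}, each $T_{C_i}$ commutes with multiplication by $\one_I$. It therefore preserves the mean over $I$ and does not increase $v$. Thus $v(f_0)\le v(f_j)\le\lambda(I\setminus J)+7s^{-4}L^{-1/6}$. Taking the infimum over $J$ and applying the Cauchy--Schwarz inequality completes the proof.
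\end{proof}

To pass to total variation we need some absolutely continuous mass in each block.

\begin{Lemma}\label{lem:minor}
Let $C\in\CR$ and let $I$ be a block of its diagonal. Then there is a Borel function $k:I^2\to[0,1/\vartheta_I]$ with $\int_{I^2}k\,d\lambda_2\ge\vartheta_I^2/2$ and $\mu_C\ge k\lambda_2$ on $I^2$.
\end{Lemma}

\begin{proof}
Define, almost everywhere on $(0,1)^2$,
$$
k_0(x,y):=\frac{x\,\partial_1C(x,y)+y\,\partial_2C(x,y)-C(x,y)}{xy}.
$$
The product rule for distributions gives $xy\,\partial_1\partial_2R_C=\mu_C-k_0\lambda_2$ on $(0,1)^2$. The left-hand side is non-negative because $R_C$ is $2$-increasing. As $\mu_C\ge0$, we obtain $\mu_C\ge k_0^+\lambda_2$. Both $C$ and $C^t$ are LTD, so $k_0\le C/(xy)\le1/x$.

Write $I=(a,b)$. Choose $x_0\in I$ with $\theta(x_0)=\vartheta_I$, put $r_0:=\delta(x_0)/x_0$, and let
$$
Q:=\{(t,rt):x_0<t<b,\ r_0<r<1\},\qquad k:=k_0^+\one_Q .
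$$
Since $r_0x_0=\delta(x_0)\ge\delta(a)=a$, we have $Q\subseteq I^2$. After a change on a null set, $k\le1/x_0\le1/\vartheta_I$.

By the theorems of Rademacher and Fubini, for almost every $r\in(r_0,1)$ the Lipschitz function $t\mapsto C(t,rt)/t$ on $[x_0,b]$ has derivative $r\,k_0(t,rt)\le k(t,rt)$ almost everywhere. Its value at $x_0$ is at most $r_0$. Its value at $b$ is $r$, because $\delta(b)=b$. Hence $\int_{x_0}^bk(t,rt)\,dt\ge r-r_0$, and
$$
\int_{I^2}k\,d\lambda_2=\int_{r_0}^1\int_{x_0}^bk(t,rt)\,t\,dt\,dr\ge\frac{x_0(1-r_0)^2}2=\frac{\vartheta_I^2}{2x_0}\ge\frac{\vartheta_I^2}2 .
$$
\end{proof}

We now combine the two lemmas in an approximate version of Doeblin's classical minorization argument.

\begin{Theorem}\label{thm:tv}
For a diagonal $\delta$ and $n\in\mathbb N$ put $L:=\lceil\sqrt n\,\rceil$ and
$$
\varepsilon_n(\delta):=\sum_{I\text{ block of }\delta}\min\Big\{\lambda(I),\ \big(1-\tfrac12\vartheta_I^2\big)^{\lfloor n/(L+1)\rfloor}+4\,\vartheta_I^{-3}\rho_I(L)^{1/2}\Big\}.
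$$
Then $\lim_{n\to\infty}\varepsilon_n(\delta)=0$, and all $C_1,\dots,C_n\in\CR$ with diagonal $\delta$ satisfy
$$
d_{TV}(C_1*\cdots*C_n,E_\delta)\le\varepsilon_n(\delta).
$$
In particular, the iterates $C^{*n}$ of every RSM copula $C$ with diagonal $\delta$ converge to $E_\delta$ in total variation.
\end{Theorem}

\begin{proof}
Each summand tends to $0$ and $\sum_I\lambda(I)\le1$, so $\varepsilon_n(\delta)\to0$ by dominated convergence.

Fix a block $I$ and abbreviate $\pi=\pi_I$, $\vartheta=\vartheta_I$ and $\rho=\rho_I(L)$. For a copula $A$ satisfying \eqref{eq:blocks} with respect to the blocks of $\delta$, let
$$
d_I(A):=\frac12\int_I\|K_A(x,\cdot)-\pi\|\,dx\le\lambda(I).
$$
Let $B=B_1*\cdots*B_{L+1}$ be a product of RSM copulas with diagonal $\delta$. We show that
\begin{equation}\label{eq:doeblin}
d_I(A*B)\le\big(1-\tfrac12\vartheta^2\big)\,d_I(A)+2\vartheta^{-1}\rho^{1/2}.
\end{equation}
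Take $k$ from Lemma \ref{lem:minor} for the copula $B_{L+1}$. For $z,y\in I$ put
$$
h(z,y):=\int_Ik(w,y)\,K_{B_1*\cdots*B_L}(z,dw),\qquad c(y):=\int_Ik(w,y)\,\pi(dw),\qquad\omega(z):=\int_I|h(z,y)-c(y)|\,dy .
$$
Then $\int_Ic\,d\lambda\ge\vartheta^2/2$. Applying Lemma \ref{lem:mix} to the functions $\vartheta k(\cdot,y)$, extended by $0$, and integrating over $y$ gives $\int_I\omega\,d\lambda\le\vartheta^{-1}\rho^{1/2}$. For almost every $z\in I$ we have $K_B(z,\cdot)\ge h(z,\cdot)\lambda$, and therefore
$$
\|K_B(z,\cdot)-c\lambda\|\le1-\int_Ih(z,y)\,dy+\omega(z)\le1-\tfrac12\vartheta^2+2\omega(z).
$$
The signed measures $\nu_x:=K_A(x,\cdot)-\pi$ have total mass $0$ and satisfy $\int_I|\nu_x|\,dx\le2\lambda|_I$. Since $\pi$ is invariant under $K_B$, for almost every $x\in I$ we have
$$
K_{A*B}(x,\cdot)-\pi=\int_I\big(K_B(z,\cdot)-c\lambda\big)\,\nu_x(dz).
$$
Taking norms and integrating over $x\in I$ yields $d_I(A*B)\le(1-\frac12\vartheta^2)d_I(A)+2\int_I\omega\,d\lambda$, which proves \eqref{eq:doeblin}.

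Split $C_1*\cdots*C_n$ into an initial segment, read as $M$ if it is empty, followed by $\lfloor n/(L+1)\rfloor$ groups of $L+1$ factors. Iterating \eqref{eq:doeblin} and summing the geometric series shows that $d_I(C_1*\cdots*C_n)$ is at most the summand of $\varepsilon_n(\delta)$ belonging to $I$. Outside the blocks the kernels of $C_1*\cdots*C_n$ and $E_\delta$ agree almost everywhere, so \eqref{eq:tv} finishes the proof.
\end{proof}

\begin{Corollary}
The idempotent RSM copulas are exactly the ordinal sums of $\Pi$. The iterates of $C\in\CR$ converge to $\Pi$ if and only if $C(t,t)<t$ for all $t\in(0,1)$.
\end{Corollary}

\begin{proof}
An idempotent $C\in\CR$ with diagonal $\delta$ equals $\lim_nC^{*n}=E_\delta$. Conversely, ordinal sums of $\Pi$ are idempotent, and they are RSM by Lemma \ref{lem:basic}. Finally, $E_\delta=\Pi$ exactly when $(0,1)$ is a block.
\end{proof}

In Theorem \ref{thm:tv} the assumption RSM cannot be weakened to LTD, even for symmetric copulas and uniform convergence.

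\begin{example}
Consider the intervals $(1-2^{-j}/3,\,1-2^{-j-1}/3]$, $j\ge0$. Let $A$ be the union of their left halves and $B$ the union of their right halves. Let $C$ be the symmetric copula with density $\frac32$ on $[0,\frac23]^2$, density $6$ on $(A\times B)\cup(B\times A)$, and density $0$ elsewhere. Its kernel interchanges $A$ and $B$. Hence $C^{*3}=C\ne C^{*2}$, and the iterates diverge.

The LTD property is equivalent to $K_C(x,(y,1])\ge\Prob(Y>y\mid X\le x)$ for every $y$ and almost every $x$. For $x\le\frac23$ equality holds, and for $y\le\frac23<x$ the left-hand side is $1$. For $x,y>\frac23$, each of $A$ and $B$ covers at least a third of $(y,1]$, so
$$
K_C(x,(y,1])\ge2(1-y)\ge\frac{1-y}x\ge\Prob(Y>y\mid X\le x).
$$
Thus $C$ is LTD.
\end{example}

\begin{remark}
Convergence in total variation also fails for SI copulas. The copula whose kernel assigns mass $\frac12$ to each of $x/2$ and $(x+1)/2$ is SI. Its iterates converge uniformly to $\Pi$, but they are all singular. By Theorem \ref{thm:tv} this copula is not RSM. Theorem \ref{thm:max} then shows that no star-closed family of PQD copulas contains both all LSL copulas and all SI copulas.
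\end{remark}

\subsection{Infinite products}

We now drop every assumption on the diagonals. In Hilbert space, convergence of products of contractions is often derived from a bound on $f-Tf$ in terms of $\|f\|^2-\|Tf\|^2$, an idea going back to Halperin \cite{Ha} and Amemiya and Ando \cite{AA}. We prove such a bound in a weaker norm, uniformly on $\CR$. It is conveniently expressed through Chatterjee's coefficient \cite{Ch},
$$
\xi(B)=6\int_0^1\|T_Be_y\|_2^2\,dy-2\in[0,1].
$$
Since $T_C$ is a contraction, $\xi(C*B)\le\xi(B)$ for all $B,C\in\C$.

\begin{Lemma}\label{lem:lyap}
For all $C\in\CR$ and $B\in\C$ we have
$$
\|C*B-B\|_{L^2(\lambda_2)}\le9\,\big(\xi(B)-\xi(C*B)\big)^{1/12}.
$$
\end{Lemma}

\begin{proof}
Let $f\in\F$ and put $g:=T_Cf$, $\Delta:=\Delta_C(f)$ and $U(z):=\int_0^z(g-f)\,d\lambda$. We first show that
\begin{equation}\label{eq:U}
\|U\|_2\le9\,\Delta^{1/12}.
\end{equation}
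With $(X,Y)\sim C$ define
$$
w_1(z):=\E\big[|f(z)-f(Y)|;Y\le z<X\big],\qquad w_2(z):=\E\big[|g(z)-g(X)|;X\le z<Y\big].
$$
By \eqref{eq:theta} and \eqref{eq:ltd} we have $w_1^2\le\theta w_1\le\Gamma_f$. Lemma \ref{lem:cross} gives $\|w_1\|_2^2\le3\Delta^{1/6}$. The same argument for $C^t$ and $g$ gives $\|w_2\|_2^2\le3\Delta_{C^t}(g)^{1/6}$. Moreover $\Delta_{C^t}(g)\le\Delta$, because
$$
2\|g\|_2^2=2\langle T_C^*g,f\rangle\le\|T_C^*g\|_2^2+\|f\|_2^2 .
$$
Next, $U(z)=\E[g(X);X\le z]-\E[f(Y);Y\le z]$ can be written as
$$
U(z)=\E\big[g(X)-f(Y);\max\{X,Y\}\le z\big]+\E[g(X);X\le z<Y]-\E[f(Y);Y\le z<X].
$$
The first term is at most $\Delta^{1/2}$ in absolute value. The events in the other two terms both have probability $\theta(z)$. Since $U'=g-f$, we get $|U-\theta U'|\le\Delta^{1/2}+w_1+w_2$ almost everywhere, and so
$$
\|U-\theta U'\|_2\le(1+2\sqrt3)\,\Delta^{1/12}\le\tfrac92\,\Delta^{1/12}.
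$$
Integration by parts, together with $\theta(0)=\theta(1)=0$ and $\theta'\ge-1$, gives
$$
\langle U,U-\theta U'\rangle=\int_0^1\big(1+\tfrac12\theta'\big)U^2\,d\lambda\ge\tfrac12\|U\|_2^2 .
$$
The Cauchy--Schwarz inequality now yields \eqref{eq:U}.

For $f=T_Be_y$ we have $U(x)=(C*B)(x,y)-B(x,y)$. Furthermore $6\int_0^1\Delta_C(T_Be_y)\,dy=\xi(B)-\xi(C*B)$. Squaring \eqref{eq:U}, integrating over $y$ and applying Jensen's inequality proves the lemma.
\end{proof}

\begin{Theorem}\label{thm:inf}
For every sequence $(C_n)_{n\in\mathbb N}$ in $\CR$, each of the sequences $(C_n*\cdots*C_1)_{n\in\mathbb N}$ and $(C_1*\cdots*C_n)_{n\in\mathbb N}$ converges with respect to $d_\infty$ to an RSM copula.
\end{Theorem}

\begin{proof}
Put $P_n:=C_n*\cdots*C_1$. The sequence $(\xi(P_n))_{n\in\mathbb N}$ is non-increasing and bounded, hence convergent. For $m>n$ we have $P_m=(C_m*\cdots*C_{n+1})*P_n$, and the first factor is RSM by Theorem \ref{thm:max}. By Lemma \ref{lem:lyap}, $(P_n)_{n\in\mathbb N}$ is a Cauchy sequence in $L^2(\lambda_2)$. It therefore has only one accumulation point in the compact space $(\CR,d_\infty)$, so it converges there. The second assertion follows by transposition.
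\end{proof}

\section{Speed of convergence for LSL copulas}

The bound $\varepsilon_n(\delta)$ holds for all RSM copulas with diagonal $\delta$, and we do not claim that it is sharp. For LSL copulas Lemma \ref{lem:lsl} gives much more precise information.

Let $\delta\in\DSL$ with $S_\delta\ne M$. Since $\delta(t)/t$ is non-decreasing, $\delta$ has a single block $(0,a)$, where $a:=\min\{t\in(0,1]:\delta(t)=t\}$. So $E_\delta$ is the LSL copula with diagonal $\min\{t^2/a,t\}$, denoted by $S_{u_a}$ in \cite{MT}.

\begin{Theorem}\label{thm:lsl}
Let $\delta\in\DSL$ with $S_\delta\ne M$, let $a$ be as above and put $m(t):=2\delta(t)/t-\delta'(t)$. For all $n\in\mathbb N$ and $x,y\in(0,1]$,
\begin{equation}\label{eq:iterates}
S_\delta^{*n}(x,y)=xy\,\Big(1+\int_{\max\{x,y\}}^1\frac{m(t)^n}{t^2}\,dt\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:rates}
\int_0^am^n\,d\lambda\le d_{TV}(S_\delta^{*n},E_\delta)\le2\int_0^am^n\,d\lambda,\qquad d_\infty(S_\delta^{*n},E_\delta)\ge\frac13\int_0^at\,m(t)^n\,dt .
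\end{equation}
For both $d=d_\infty$ and $d=d_{TV}$ we have $\lim_{n\to\infty}d(S_\delta^{*n},E_\delta)^{1/n}=\operatorname{ess\,sup}_{(0,a)}m$.
\end{Theorem}

\begin{proof}
By Lemmas \ref{lem:transform} and \ref{lem:lsl}, the Hardy transform of $S_\delta^{*n}$ is multiplication by $m^n$. So \eqref{eq:iterates} follows from \eqref{eq:ratio}. The Hardy transform of $E_\delta$ is multiplication by $\one_{(a,1]}$, and $m=1$ on $(a,1)$. Hence
\begin{equation}\label{eq:diff}
S_\delta^{*n}(x,y)-E_\delta(x,y)=\int_0^am(t)^n\,xq_x(t)\,yq_y(t)\,dt .
\end{equation}
Setting $y=x$ and integrating over $x$ gives the lower bound for $d_\infty$.

Let $\pi_t$ be the uniform distribution on $[0,t]$ and $\iota_t$ the point mass at $t$. Then $xq_x(t)=(\pi_t-\iota_t)([0,x])$, so \eqref{eq:diff} means that
$$
\mu_{S_\delta^{*n}}-\mu_{E_\delta}=\int_0^am(t)^n\,(\pi_t-\iota_t)\otimes(\pi_t-\iota_t)\,dt .
$$
The signed measure $(\pi_t-\iota_t)\otimes(\pi_t-\iota_t)$ takes values in $[-2,2]$ and assigns mass $1$ to the diagonal of the unit square. This proves both bounds for $d_{TV}$.

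The last assertion follows from \eqref{eq:rates} and $d_\infty\le d_{TV}$, because on a finite measure space the $L^n$-norms of a bounded function converge to its $L^\infty$-norm.
\end{proof}

\begin{remark}
Suppose that $\varphi(t)=\delta(t)/t$ is concave with $\varphi(0+)=0$. Then $K_{S_\delta}$ is the independence Metropolis--Hastings kernel with uniform target and proposal density $\varphi'$, and $m$ is its rejection probability. In this special case \eqref{eq:iterates} corresponds to the eigenanalysis of Liu \cite{Li} and the $n$-step formula of Smith and Tierney \cite{ST}. Exact geometric rates for these samplers were obtained by Wang \cite{Wa}.
\end{remark}

Our last example shows that the convergence can be arbitrarily slow. So the dependence on $\delta$ in Theorem \ref{thm:tv} cannot be removed, even within $\CSL$.

\begin{example}
Let $(c_n)_{n\in\mathbb N}$ be a non-increasing null sequence in $(0,\frac1{24}]$. For $t<1$ let $N(t)$ be the largest $n$ with $12c_n\ge1-t$, or $N(t):=1$ if there is none. The function $m:=1-\frac1{2N}$ is non-decreasing, so
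$$
x+x\int_x^1\frac{m(t)}{t^2}\,dt\ge x+(1-x)m(x)\ge m(x).
$$
By Lemma \ref{lem:lsl}, $m=m_\delta$ for some $\delta\in\DSL$. Since $m<1$, we have $a=1$ and $E_\delta=\Pi$. On $[1-12c_n,1)$ both $t\ge\frac12$ and $m(t)^n\ge\frac12$ hold. Therefore \eqref{eq:rates} gives $d_\infty(S_\delta^{*n},\Pi)\ge c_n$ for every $n\in\mathbb N$.
\end{example}

\end{document}
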